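# On the Exponential Acceleration of LQR Policy Optimization by Deep Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorizing the feedback gain is known to speed up the gradient flow of the scalar linear quadratic regulator (LQR), but only through a change of time. We ask whether overparameterization can reduce the *number of gradient steps* for arbitrary plants. We show that it can, exponentially, when a disturbance-feedback policy is factorized into a cascade of $N$ linear filters. Let $\kappa$ be the condition number of the unfactorized problem. For every single-input plant and every stabilizing initial gain, gradient descent on the cascade converges to the optimum at an asymptotic rate governed by $\kappa^{1/N}$. At polylogarithmic depth it reaches relative error $\varepsilon$ in $O(\log(\kappa/\varepsilon))$ steps, with a universal constant. For any number of inputs, training the layers in sequence with momentum takes $\kappa^{1/(2N)}$ steps, up to logarithmic factors. Finally, we prove nearly matching lower bounds for linear-span methods. In particular, a single layer can require order $\sqrt\kappa$ steps, whatever the step sizes and momentum.

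## I. Introduction

The LQR problem is the standard benchmark for gradient-based policy optimization. Gradient descent solves it from any stabilizing gain, with iteration bounds that are polynomial in the initial cost [2], [3], [4]. In continuous time the cost satisfies a saturated Polyak–Łojasiewicz inequality but in general no global one (*g*PŁI), so the gradient flow can have a long phase of merely linear decrease [5], [6].

In [1], Wafi, de Oliveira and Sontag showed that this behavior depends on the formulation. For a scalar plant, writing the gain as a product of two factors restores a *g*PŁI away from a saddle. With one state and one input, however, the factorized flow is a time change of the original one. It therefore does not tell us whether an algorithm needs fewer steps, because a faster flow may demand a smaller step size.

Related results leave this question open. Convergence of the factorized LQR flow is studied in [7], and [8] turns the LQR cost into a sum of squares by a change of coordinates that depends on the cost itself. For linear networks, the rates in [9], [10] are proportional to the PŁ constant of the original loss. Acceleration by depth is exhibited in [11] for $\ell_p$ losses with $p>2$, and in [12] for gradient flow on power-law tasks. Momentum [13] and stacking [14] replace a condition number by its square root.

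In this paper we apply the factorization of [1] to a different object: the filter of a disturbance-feedback, or Youla, policy [15], [16]. We prove that depth takes the $N$-th root of the condition number, and that enough depth makes the step count polylogarithmic in the initial cost. To our knowledge, no such bound was known for LQR gradient methods that use only scalar step sizes in plant-independent coordinates.

Several ingredients have precedents. Prandoni and Vetterli [17] observed experimentally that cascaded adaptive predictors converge faster than a single one. Multiplicative updates of spectral factors go back to Wilson [18], and a very deep scalar cascade approximates the log-spectral coordinates studied by Amari [19]. Our sequential scheme resembles chains of regularized preconditioners [20]. Circular convolutional networks decouple across frequencies [21]. Causal ones do not, and this is the main difficulty in our proofs.

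Section II introduces the notation and the mechanism. Section III states the upper bounds, and Section IV shows that they are nearly sharp. Section V discusses limitations. All proofs are in the Appendix.

## II. Theoretical Framework

### A. Preliminaries

We regard transfer matrices as functions of the frequency $\omega$, with $s=i\omega$. A prime denotes $d/d\omega$, a star denotes the conjugate transpose, and $\int$ without limits stands for $\frac1{2\pi}\int_{\mathbb R}d\omega$. We write
$$\|h\|^2:=\int\operatorname{tr}h^*h,\qquad \|h\|_{1,2}:=\|h\|+\|h'\|,$$
and $\|h\|_\infty$ for the supremum of the spectral norm. The letters $C,c$ denote positive universal constants.

Let $\Pi$ be the orthogonal projection of $L^2$ onto the causal functions $H^2$. It commutes with $d/d\omega$ and annihilates $h^*$ for $h\in H^2$. For real scalar $h$ it satisfies $2\operatorname{Re}\Pi h=h$.

Let $\mathcal A$ be the set of $h\in H^2$ with real impulse response and $h'\in L^2$. It contains the stable, strictly proper, real rational functions. Integrating the derivative of $\operatorname{tr}h^*h$ gives
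$$\|h\|_\infty^2\le2\pi\|h\|\,\|h'\|.\tag{1}$$
Hence $\mathcal A$ is closed under products. If $h\in\mathcal A$ and $\|h\|_\infty<1$, power series show that $(I+h)^{-1}-I$ and $\log(I+h)$ lie in $\mathcal A$.

The projection $\Pi$ is unbounded on $L^\infty$, but only logarithmically so, by an inequality of Brezis–Gallouët type [22].

**Lemma 1.** *If $h$ is scalar, $h,h'\in L^2$ and $\|h\|_\infty\le b$, then*
$$\|\Pi h\|_\infty\le Cb\log\big(2+\|h\|\|h'\|/b^2\big).$$

### B. Motivating example

Consider $\frac12\sum_i(\phi_ix_i-1)^2$ with $\phi_i>0$. Its curvatures are $\phi_i^2$. Substitute $x_i=y_i^N$, as [1] does with $N=2$. The curvatures at the minimizer become $N^2\phi_i^{2/N}$. With one variable this only rescales time. With several, it takes the $N$-th root of the condition number.

The example is special in two ways. Its minimizer is the inverse square root of its curvature, and its variables are decoupled. We show next that every LQR problem has the first property, with frequency in the role of the index $i$, and that the second can be dispensed with.

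## III. The Cascade-Overparameterized LQR Problem

**Problem 1.** Consider
$$\dot x=Ax+B(u+w),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
where $w$ is unit white noise known to the policy, such as a probing signal injected during training. The cost $J$ is the stationary mean of $x^\top Qx+|u|^2$, where $Q\succ0$ and the input is scaled so that $R=I$. Given any $K_0$ for which $A_0:=A-BK_0$ is Hurwitz, use the policy
$$u=-K_0x+(\mathbf F-I)w,\qquad \mathbf F:=F_1F_2\cdots F_N,\qquad F_i\in I+\mathcal A^{m\times m}.$$
With $\underline J$ the optimal LQR cost, minimize
$$\mathcal L(F_1,\dots,F_N):=\tfrac12(J-\underline J).$$

The policy is a linear convolutional residual network. Gradients are taken in the $L^2$ inner product of the impulse responses, and $\mathcal L_j$ is the loss after $j$ steps. The *identity initialization* $F_i=I$ is the static policy $K_0$. Other noise covariances are treated in Corollary 1.

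Let $K_\star=B^\top P_\star$ be the optimal gain, and define
$$\Phi:=I+(K_\star-K_0)(sI-A_0)^{-1}B,\qquad \Psi:=\Phi^*\Phi .$$

**Definition 1 (Condition number).** Fix $\alpha,\beta>0$ with $\alpha I\preceq\Psi(\omega)\preceq\beta I$ for all $\omega$. Since $\Psi(\infty)=I$, we have $\alpha\le1\le\beta$. Enlarging $\beta$ if needed, assume $\beta\ge2\alpha$. Set
$$\kappa:=\beta/\alpha,\qquad \Lambda:=1+\kappa+\|\Psi-I\|\,\|\Psi'\|,\qquad \ell:=\log\Lambda .$$

These quantities do not depend on the unit of time. The next proposition collects consequences of classical LQR identities [23].

**Proposition 1.**

1. *$\mathcal L=\frac12\|\Phi\mathbf F-I\|^2$, and both $\Phi$ and $\Phi^{-1}$ are stable. The gradient with respect to $\mathbf F$ is $\Pi(\Psi\mathbf F-I)$.*
2. *Let $P_0$ be the cost matrix of $K_0$. For the best choice of $\alpha,\beta$, the number $\Lambda$ is bounded by a universal polynomial in $\|P_0\|$, $m$, $\|A\|$, $\|B\|$, $\|Q^{-1}\|$ and $\|P_\star^{-1}\|$.*

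Thus $\kappa$ is the condition number of the convex problem $N=1$, and $\ell$ is at most logarithmic in the initial cost. By the chain rule, a step at any depth uses one gradient with respect to $\mathbf F$.

### A. Single-input plants

Let $m=1$, with $n$ arbitrary, and consider ordinary gradient descent on all layers:
$$F_i\leftarrow F_i-\eta_j\nabla_{F_i}\mathcal L,\qquad i=1,\dots,N.\tag{2}$$
Call a point *balanced* if all its layers are equal. By symmetry, (2) preserves this property, and we write $f_j$ for the common layer at step $j$.

**Theorem 1 (Every depth).** *Let $m=1$ and $N\ge1$.*

1. *The gPŁI $\|\nabla\mathcal L\|^2\ge\frac12\alpha^{1/N}\mathcal L$ holds at every balanced point.*
2. *From every balanced initialization, iteration (2) with*
$$\eta_j^{-1}=2N\max\big\{\beta^{1/N},\ \|\Psi|f_j|^{2N-2}\|_\infty\big\}$$
*converges to a global minimizer, and*
$$\limsup_{j\to\infty}\mathcal L_j^{1/j}\le\big(1-\tfrac12\kappa^{-1/N}\big)^2 .$$

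Unlike in [1], the balanced set contains no saddle. Two layers give the $\sqrt\kappa$ dependence usually obtained from momentum, and three layers improve on it. This rate is asymptotic. Our main result controls the whole trajectory once the cascade is deep enough.

**Theorem 2 (A universal rate).** *There is a universal constant $C_0$ with the following property. Let $m=1$ and $N\ge C_0\ell^3$. Run (2) from the identity initialization with*
$$\eta_j=\frac1{2N}\min\Big\{\frac1e,\ \frac{e^{j/4}}\beta\Big\}.$$
*Then*
$$\mathcal L_j\le8\kappa^3\,(0.91)^j\,\mathcal L_0\qquad\text{for all }j\ge0 .$$

Relative error $\varepsilon$ is therefore reached in $O(\log(\kappa/\varepsilon))$ steps. After a geometric warm-up, both the step size and the rate are independent of the plant, of its dimension and of the initial gain.

### B. General plants

**Remark 1.** With several inputs the layers do not commute, and a common step size is no longer adequate. Take $A=0$, $B=Q=I_2$ and $K_0=\operatorname{diag}(\lambda,1)$ with $\lambda\ge2$. Then $\Phi=\operatorname{diag}(\frac{s+1}{s+\lambda},1)$ and $\kappa=\lambda^2$. At the minimizer $F_i=\Phi^{-1/N}$, the curvature in the $(2,1)$ entry of $F_1$ has supremum $\kappa^{1-1/N}$. On equal perturbations of the $(1,1)$ entries it has infimum $N\kappa^{-1/N}$. The ratio is $\kappa/N$.

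We avoid this obstruction by training one layer at a time. Choose $1=t_0>t_1>\dots>t_N=0$ so that
$$\alpha_i:=\frac1{1-t_i+t_i/\alpha},\qquad \beta_i:=\frac1{1-t_i+t_i/\beta}$$
satisfy $\beta_i/\alpha_i=\kappa^{1-i/N}$. This is possible because the ratio increases continuously from $1$ to $\kappa$ as $t_i$ goes from $0$ to $1$. Put $\tau_i:=t_i/t_{i-1}$.

Start from the identity initialization. In stage $i=1,\dots,N$, hold the other layers fixed and apply Polyak's heavy-ball method [24] to $F_i$, with the objective
$$(1-\tau_i)\,\mathcal L+\tfrac{\tau_i}2\|F_i-I\|^2.\tag{3}$$
Tune the method for the curvature interval $[\alpha_{i-1}/(2\alpha_i),\,2\beta_{i-1}/\beta_i]$. The second term in (3) is weight decay, and it is absent in the last stage.

**Theorem 3 (Every plant).** *Let $m,n$ be arbitrary, $1\le N\le\log_2\kappa$ and $0<\varepsilon<1$. Run each stage for $\lceil C\kappa^{1/(2N)}\ell\rceil$ steps, and the last for $\lceil C\kappa^{1/(2N)}\log(1/\varepsilon)\rceil$ more. Then $\mathcal L\le\varepsilon\mathcal L_0$. The total number of steps is*
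$$O\Big(\kappa^{1/(2N)}\big(N\ell+\log(1/\varepsilon)\big)\Big).$$
*For $N=\lfloor\log_2\kappa\rfloor$ this is $O(\ell^2+\log(1/\varepsilon))$.*

One more layer handles any noise covariance. The choice $D=I$ below gives the cost $\operatorname{tr}P_K$ used in [1].

**Corollary 1.** *Let $\mathbf F$ be trained as in Theorem 3, or for $\lceil C\ell\rceil$ steps as in Theorem 2. For any matrix $D$, consider the plant $\dot x=Ax+Bu+Dw$ with the policy $u=-K_0x+\mathbf FMw$, where $M\in H^2$. Each gradient step of size $4/5$ on $M\mapsto J/2$ multiplies the gap to the optimal LQR cost by at most $16/25$.*

**Remark 2 (Recovering a static gain).** Let $K$ be the least-squares fit of $-u$ on $x$ in Problem 1, and let $Y$ be the state covariance. Then $(K_\star-K)x$ is an orthogonal projection of $u+K_\star x$, so
$$\operatorname{tr}\big[(K-K_\star)Y(K-K_\star)^\top\big]\le2\mathcal L.$$
If $(A,B)$ is controllable, $Y$ has a positive definite limit as $\mathcal L\to0$. Hence $K\to K_\star$, and $w$ is needed only during training.

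## IV. Lower Bounds

The scalar plant of [1] already shows that these results are nearly sharp. Take
$$A=0,\qquad B=Q=1,\qquad K_0=\lambda\ge2 .\tag{4}$$
Then $\Phi=\frac{s+1}{s+\lambda}$, $\kappa=\lambda^2$, $\ell=O(\log\lambda)$ and $\mathcal L_0=(\lambda-1)^2/(4\lambda)$.

**Definition 2.** A *span method* starts from the identity initialization and keeps each $F_i-I$ in the linear span of the partial gradients $\nabla_{F_i}\mathcal L$ evaluated so far. It is *sequential* if it runs in $N$ stages, and stage $i$ evaluates only $\nabla_{F_i}\mathcal L$ and changes only $F_i$.

This definition allows arbitrary step sizes, momentum and weight decay.

**Theorem 4.** *Suppose a span method reaches $\mathcal L\le\delta$ on (4) with $T$ gradient evaluations. Let $D_\delta:=\frac14(\sqrt\kappa-1)\log(1+1/\delta)$. Then*
$$T\ge\frac{\log D_\delta}{\log(N+1)} .$$
*If the method is sequential, then $T\ge N(D_\delta^{1/N}-1)$.*

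Fix $\delta$ and let $\lambda\to\infty$. With one layer, every span method needs $\Omega(\mathcal L_0)$ steps, which mirrors the linear phase described in [1]. With $\Theta(\log^3\mathcal L_0)$ layers, gradient descent needs $O(\log\mathcal L_0)$ steps, and this is optimal up to a factor $\log\log\mathcal L_0$. The exponent $1/(2N)$ in Theorem 3 is optimal among sequential methods at every fixed depth.

## V. Conclusion and Future Work

We proved that the benefit of overparameterization in LQR survives when gradient steps are counted. For every plant, a cascade of filters reduces a polynomial dependence on the condition number to a polylogarithmic step count. We also determined the trade-off between depth and steps for sequential training, up to logarithmic factors.

The results concern dynamic policies, and make no claim about products of static matrices. They count exact gradient evaluations rather than samples or arithmetic operations. The iterates from the identity are rational filters, but their order grows during training. Natural next steps are to treat layers of fixed order and noisy gradients, and to bound the transient in Theorem 1 at small depth.

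## References

[1] M. K. Wafi, A. C. B. de Oliveira, E. D. Sontag, "On the (almost) global exponential convergence of the overparameterized policy optimization for the LQR problem," arXiv:2510.02140, 2025.

[2] M. Fazel, R. Ge, S. Kakade, M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear–quadratic regulator problem," *IEEE Trans. Automat. Control*, 2022.

[4] I. Fatkhullin, B. Polyak, "Optimizing static linear feedback: gradient method," *SIAM J. Control Optim.*, 2021.

[5] L. Cui, Z.-P. Jiang, E. D. Sontag, "Small-disturbance input-to-state stability of perturbed gradient flows: applications to LQR problem," arXiv:2310.02930, 2023.

[6] E. D. Sontag, "Some remarks on gradient dominance and LQR policy optimization," arXiv:2507.10452, 2025.

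[7] A. C. B. de Oliveira, M. Siami, E. D. Sontag, "Convergence analysis of gradient flow for overparameterized LQR formulations," *Automatica*, 2025.

[8] E. D. Sontag, "Smooth globally PŁI functions are nonlinear least-squares, and so are their gradient-dominated cousins," arXiv:2608.08849, 2026.

[9] H. Min, R. Vidal, E. Mallada, "On the convergence of gradient flow on multi-layer linear models," *ICML*, 2023.

[10] S. Zhang, G. Peyré, "Global exponential convergence of two-layer linear network training," arXiv:2610.09356, 2026.

[11] S. Arora, N. Cohen, E. Hazan, "On the optimization of deep networks: implicit acceleration by overparameterization," *ICML*, 2018.

[12] T. Watanabe, R. Karakida, J. Teramae, "Depth improves training-time scaling for difficult tasks in deep linear networks," arXiv:2610.35514, 2026.

[13] J.-K. Wang, C.-H. Lin, J. Abernethy, "A modular analysis of provable acceleration via Polyak's momentum," arXiv:2010.01618, 2020.

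[14] N. Agarwal, P. Awasthi, S. Kale, E. Zhao, "Stacking as accelerated gradient descent," arXiv:2403.04978, 2024.

[15] D. C. Youla, H. A. Jabr, J. J. Bongiorno, "Modern Wiener–Hopf design of optimal controllers, Part II," *IEEE Trans. Automat. Control*, 1976.

[16] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh, "Online control with adversarial disturbances," *ICML*, 2019.

[17] P. Prandoni, M. Vetterli, "An FIR cascade structure for adaptive linear prediction," *IEEE Trans. Signal Process.*, 1998.

[18] G. T. Wilson, "The factorization of matricial spectral densities," *SIAM J. Appl. Math.*, 1972.

[19] S. Amari, "Differential geometry of a parametric family of invertible linear systems," *Math. Systems Theory*, 1987.

[20] M. Li, G. L. Miller, R. Peng, "Iterative row sampling," *FOCS*, 2013.

[21] S. Gunasekar, J. Lee, D. Soudry, N. Srebro, "Implicit bias of gradient descent on linear convolutional networks," *NeurIPS*, 2018.

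[22] H. Brezis, T. Gallouët, "Nonlinear Schrödinger evolution equations," *Nonlinear Anal.*, 1980.

[23] B. D. O. Anderson, J. B. Moore, *Optimal Control: Linear Quadratic Methods*, Prentice Hall, 1990.

[24] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, 1964.

[25] D. C. Youla, "On the factorization of rational matrices," *IRE Trans. Inform. Theory*, 1961.

## Appendix: Proofs

### Proof of Lemma 1

Assume $h\neq0$. Expressing $\Pi$ through the Hilbert transform gives
$$|\Pi h(\omega)|\le\frac b2+\frac1{2\pi}\int_0^\infty\frac{|h(\omega+t)-h(\omega-t)|}{t}\,dt .$$
Split the integral at $r<R$. On $(0,r)$ the numerator is at most $C\sqrt t\,\|h'\|$, and on $(r,R)$ it is at most $2b$. On $(R,\infty)$ use Cauchy–Schwarz. The integral is then at most
$$C\big(\sqrt r\,\|h'\|+b\log(R/r)+\|h\|/\sqrt R\big).$$
Take $r=b^2/\|h'\|^2$ and $R=r\,(2+\|h\|\|h'\|/b^2)^2$. ∎

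### Proof of Proposition 1

The cost $J$ is the sum of the costs of the responses to unit impulses in $w$. For each response, the Riccati equation gives
$$\int_0^\infty(x^\top Qx+|u|^2)\,dt=x(0)^\top P_\star x(0)+\int_0^\infty|u+K_\star x|^2\,dt .\tag{5}$$
Since $x=(sI-A_0)^{-1}B\mathbf Fw$, we have $u+K_\star x=(\Phi\mathbf F-I)w$. This proves the formula for $\mathcal L$. The inverse
$$\Phi^{-1}=I+(K_0-K_\star)(sI-A+BK_\star)^{-1}B$$
is stable. The gradient is $\Pi(\Phi^*(\Phi\mathbf F-I))$, and $\Pi(\Phi^*-I)=0$.

For the second claim, let $p=\|P_0\|$ and $q=\lambda_{\min}(Q)$. The equation $A_0^\top P_0+P_0A_0=-Q-K_0^\top K_0$ and the inequality $P_0\succeq P_\star$ give
$$\|e^{A_0t}\|^2\le p\|P_\star^{-1}\|e^{-qt/p},\qquad \|K_0\|^2\le2p(\|A\|+\|B\|\|K_0\|).$$
The same bounds hold with $K_\star$ in place of $K_0$. So the impulse responses of $\Phi^{\pm1}-I$ are bounded by $e^{-qt/(2p)}$ times a polynomial in the listed quantities. This gives polynomial bounds on $\|\Phi^{\pm1}\|_\infty$ and $\|\Phi-I\|_{1,2}$, and hence on $\Lambda$. ∎

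### Proof of Theorem 1

At a balanced point $f$, put $a:=\Psi|f|^{2N-2}$. Since $\Pi(\overline{\Phi f^{N-1}}-1)=0$, every partial gradient equals
$$\Gamma(f):=\Pi(af-1)\in\mathcal A.\tag{6}$$
The function $\Phi$ has no zeros or poles in the closed right half-plane, and $\Phi(\infty)=1$. Hence $\log\Phi\in\mathcal A$, and $f_\star:=\Phi^{-1/N}\in1+\mathcal A$ is a global minimizer. At this point $a$ equals $a_\star:=\Psi^{1/N}$.

**Pointwise inequalities.** View $p(z):=|z|^{2N-2}z$ as a map of $\mathbb R^2$. Its Jacobian is symmetric, with eigenvalues $|z|^{2N-2}$ and $(2N-1)|z|^{2N-2}$. Set
$$d:=f-f_\star,\qquad \Delta:=\Psi\,(p(f)-p(f_\star)),\qquad \varrho:=\operatorname{Re}(\Delta\bar d),$$
so that $\Gamma(f)=\Pi\Delta$. Then
$$\varrho\ge\tfrac12(a+a_\star)|d|^2,\qquad |\Delta|^2\le2N\max\{a,a_\star\}\,\varrho .\tag{7}$$
The first inequality follows from the identity
$$2\varrho=(a+a_\star)|d|^2+(a-a_\star)(|f|^2-|f_\star|^2),$$
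whose last term is nonnegative. For the second, average the Jacobian over the segment from $f_\star$ to $f$. This writes $\Delta$ as the image of $d$ under a positive semidefinite matrix of norm at most $2N\max\{a,a_\star\}$.

**First claim.** The map $f\mapsto\mathcal L(f,\dots,f)$ has the monotone gradient $N\Gamma$, so it is convex. Therefore $\mathcal L\le N\|\Gamma\|\|d\|$. By (7), $\|\Gamma\|\ge\frac12\alpha^{1/N}\|d\|$. The claim follows because $\|\nabla\mathcal L\|^2=N\|\Gamma\|^2$.

**Decrease in $L^2$.** By (7) and the choice of $\eta_j$,
$$\|d_{j+1}\|^2\le\|d_j-\eta_j\Delta_j\|^2\le\|d_j\|^2-\frac{\eta_j}2\int(a_j+a_\star)|d_j|^2 .$$
With $\zeta_j:=\sum_{i<j}\eta_i$, it follows that
$$\|d_j\|^2\le e^{-\alpha^{1/N}\zeta_j/2}\|d_0\|^2,\qquad \sum_j\eta_j\int a_j|d_j|^2\le2\|d_0\|^2 .\tag{8}$$

**The step sizes do not collapse.** Differentiating the iteration in $\omega$ gives
$$f_{j+1}'=\Pi\big[(1-\eta_jH_j)f_j'-\eta_ja_jf_j\,\Psi'/\Psi\big].\tag{9}$$
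Here $H_j(\omega)$ is a symmetric map of $\mathbb R^2$ with eigenvalues $a_j$ and $(2N-1)a_j$. The bracket has modulus at most $(1-\eta_ja_j)|f_j'|+\eta_ja_j|f_j\Psi'/\Psi|$. By convexity of the square,
$$\|f_{j+1}'\|^2\le\|f_j'\|^2+\eta_j\int a_j|f_j|^2\,|\Psi'/\Psi|^2 .$$
Distinguishing the cases $|f_j|\le2|f_\star|$ and $|f_j|>2|f_\star|$ gives $a_j|f_j|^2\le4^N+4a_j|d_j|^2$. Since $\Psi'/\Psi\in L^2\cap L^\infty$, (8) yields $\|f_j'\|^2=O(1+\zeta_j)$. Here and in the rest of this proof, implied constants may depend on the problem and the initialization. By (1),
$$\|d_j\|_\infty^2=O\big((1+\zeta_j)^{1/2}e^{-\alpha^{1/N}\zeta_j/4}\big).$$
The right side is bounded, so $\inf_j\eta_j>0$. Consequently $\zeta_j\to\infty$, $\|d_j\|_\infty\to0$ and $\eta_j\to1/(2N\beta^{1/N})$.

**The rate.** Expanding $p$ at $f_\star$ gives
$$\Delta=Na_\star d+(N-1)\overline{d/f_\star^2}+O(|d|^2).$$
The projection $\Pi$ annihilates the middle term. Hence
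$$\|d_{j+1}\|\le\big(1-\tfrac12\kappa^{-1/N}+o(1)\big)\|d_j\|.$$
Finally, $\mathcal L_j=O(\|d_j\|^2)$. ∎

### Proof of Theorem 2

We follow the log-spectrum $y_j:=\log(\Psi|f_j|^{2N})$. We show that, up to a small error, it obeys a separate scalar recursion at each frequency.

Put $U_j:=\max\{1,\log\beta-j/4\}$, so that $\gamma_j:=N\eta_j=\frac12e^{-U_j}$. Let $j_1:=\lceil4\log\beta\rceil$. Define $V_0:=1+\log(1/\alpha)$ and
$$V_{j+1}:=\begin{cases}V_j+0.01,&j<j_1,\\ \max\{1,V_j-0.1\},&j\ge j_1.\end{cases}$$
Then $1\le U_j,V_j\le C\ell$. There is an index $j_2\le10\log\kappa+3$ such that $U_j=V_j=1$ for all $j\ge j_2$.

Let $\sigma:=\sigma_0/\ell$. We first choose the universal constant $\sigma_0$ small, and then $C_0$ large. The constants $C$ below depend on neither. We prove by induction that:

- **(a)** $\|f_j-1\|_\infty\le\sigma$;
- **(b)** $-V_j\le y_j\le U_j$;
- **(c)** $\|y_j\|\le1.01^{\min\{j,j_2\}}\,0.95^{\max\{j-j_2,0\}}\,\|y_0\|$;
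- **(d)** $N\|f_j'\|\le j\|y_0'\|$.

All four hold at $j=0$, where $y_0=\log\Psi$.

**Consequences of (c) and (d).** By (c) and the bound on $j_2$,
$$\|y_j\|\le1.21\,\kappa\,0.95^j\|y_0\|.\tag{10}$$
If $|f_j|\ge\frac12$, then (d) gives $\|y_j'\|\le(1+4j)\|y_0'\|$. Also $\|y_0\|\|y_0'\|\le\alpha^{-2}\|\Psi-1\|\|\Psi'\|\le\Lambda^3$. Therefore
$$\|y_j\|\big(\|y_j'\|+\|f_j'\|\big)\le C\Lambda^4(1+j)\,0.95^j\le C\Lambda^4 .\tag{11}$$

**One step.** Assume (a)–(d) at step $j$, and drop that index. Set
$$g:=\gamma(e^y-1),\qquad \tilde g:=(1/\bar f-1)\,g .$$
By (b), $|g|\le\frac12\min\{1,|y|\}$ and $|g'|\le\frac12|y'|$. By (a), $|\tilde g|\le2\sigma|g|$ and $|\tilde g'|\le C(|y'|+|f'|)$. Lemma 1 and (11) give
$$\|\Pi g\|_\infty\le C\ell,\qquad \|\Pi\tilde g\|_\infty\le C\sigma\big(\ell+\log(1/\sigma)\big)\le C\sqrt{\sigma_0}.$$

We have $af=e^y/\bar f$. Moreover $\Pi(1/\bar f-1)=0$, because $1/f\in1+\mathcal A$ by (a). So (6) gives $f_{j+1}=f(1+\xi)$, where
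$$N\xi=-f^{-1}(\Pi g+\Pi\tilde g).$$
It follows that
$$\|N\xi+\Pi g\|_\infty\le C\sqrt{\sigma_0},\qquad \|N\xi\|_\infty\le C\ell,$$
$$\|N\xi+\Pi g\|\le C\sigma\|y\|,\qquad \|N\xi\|\le C\|y\| .$$
Now use $y_{j+1}=y+2N\operatorname{Re}\log(1+\xi)$, the bound $|\log(1+\xi)-\xi|\le|\xi|^2$ and the identity $2\operatorname{Re}\Pi g=g$. We obtain
$$y_{j+1}=\chi(y)+r,\qquad \chi(t):=t-\gamma(e^t-1),$$
where
$$\|r\|_\infty\le C\big(\sqrt{\sigma_0}+\ell^2/N\big)\le0.01,\qquad \|r\|\le C(\sigma+\ell/N)\|y\|\le0.01\|y\| .$$

**Propagation of (b) and (c).** We have $\chi(0)=0$, and the slope of $\chi$ on $(-\infty,U_j]$ lies in $[\frac12,1]$. Thus
$$y_{j+1}\le U_j-\tfrac12(1-e^{-1})+0.01\le U_{j+1}.$$
Likewise $y_{j+1}\ge-V_j+\gamma(1-e^{-1})-0.01$. For $j\ge j_1$ we have $\gamma=1/(2e)$, so $\gamma(1-e^{-1})>0.11$. In all cases $y_{j+1}\ge-V_{j+1}$, which proves (b).

The bound $|\chi(y)|\le|y|$ always holds. For $j\ge j_2$ we have $|y|\le1$, so
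$$|\chi(y)|\le(1-\tfrac12e^{-2})|y|\le0.94|y|.$$
This proves (c).

**Propagation of (d).** In (9), $0\preceq\eta H\preceq|f|^{-2}\le2$ and $\eta a|f|\le1/N$. Hence $\|f_{j+1}'\|\le\|f_j'\|+\|y_0'\|/N$.

**Propagation of (a).** The bound on $\xi$ gives $\|f_{j+1}-1\|_\infty\le\frac12$. So $\log f_{j+1}\in\mathcal A$, and (11) holds at step $j+1$. Since $2N\operatorname{Re}\log f_{j+1}=y_{j+1}-y_0$,
$$N\log f_{j+1}=\Pi y_{j+1}-\Pi y_0 .$$
Lemma 1 with $b=C\ell$ bounds each term on the right by $C\ell^2$. Thus $\|f_{j+1}-1\|_\infty\le C\ell^2/N\le\sigma$, and the induction is complete.

**The loss.** The function $\log\Phi+N\log f_j$ lies in $\mathcal A$ and has real part $y_j/2$. Therefore
$$\Phi f_j^N=\exp(\Pi y_j).\tag{12}$$
Using $|e^z-1|\le|z|\max\{1,e^{\operatorname{Re}z}\}$, $\|\Pi y_j\|^2=\frac12\|y_j\|^2$ and $e^{U_j}\le e\beta$, we get $\mathcal L_j\le\frac14e\beta\|y_j\|^2$. Also $|y_0|\le2|\Phi-1|/\sqrt\alpha$, so $\|y_0\|^2\le8\mathcal L_0/\alpha$. By (10),
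$$\mathcal L_j\le2e\,(1.21)^2\kappa^3\,0.95^{2j}\mathcal L_0\le8\kappa^3(0.91)^j\mathcal L_0 .\qquad∎$$

### Proof of Theorem 3

If $\Psi\equiv I$, then $\Phi=I$ and there is nothing to prove. Otherwise rescale frequency so that $\|\Psi-I\|=1$. This commutes with the algorithm and preserves relative errors. Then $\|\Psi'\|\le\Lambda$. Since $\|\Psi-I\|\le2\sqrt\beta\,\|\Phi-I\|$, we also have $\mathcal L_0\ge1/(8\kappa)$.

Let $k:=\kappa^{1/N}\ge2$. For the trained layers, define
$$\Phi_i:=\Phi F_1\cdots F_i,\qquad \Psi_i:=\Phi_i^*\Phi_i,\qquad W_i:=1+\|\Psi_i-I\|_{1,2}.$$
All iterates are rational, because $\Pi$ preserves rationality. We prove by induction that $\Phi_i^{-1}$ is stable and that
$$2^{-i/N}\alpha_iI\preceq\Psi_i\preceq2^{i/N}\beta_iI,\qquad W_i\le k^{C_1i}W_0,\tag{13}$$
for a universal $C_1$. The second bound implies $W_i\le\Lambda^C$. These claims hold at $i=0$. Assume them at $i-1$, and write $\tau=\tau_i$.

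**The exact minimizer of the stage.** The gradient of (3) is $\Pi(aF_i-I)$, where now
$$a:=(1-\tau)\Psi_{i-1}+\tau I.$$
The definitions give
$$(1-\tau)\alpha_{i-1}+\tau=\frac{\alpha_{i-1}}{\alpha_i}\le1\le\frac{\beta_{i-1}}{\beta_i}=(1-\tau)\beta_{i-1}+\tau .\tag{14}$$
So the eigenvalues of $a$ lie in the tuning interval $[\mu,L]$, which satisfies $L/\mu=4k$, $\mu\ge1/(2k)$ and $2\le L\le2k$.

We use the rational spectral factorization theorem [25]. Since $a$ is real rational, uniformly positive definite on the imaginary axis and equal to $I$ at infinity, there is a real rational $G$ such that $G^{\pm1}$ are stable, $G(\infty)=I$ and $G^*aG=I$. In particular $\|G^{\pm1}\|_\infty\le\sqrt{2k}$. As $\Pi(aG-I)=\Pi((G^{-1}-I)^*)=0$, the filter $G$ minimizes (3).

From $\Pi(a(G-I))=-\Pi(a-I)$ we get $\|G-I\|\le2k\|a-I\|$. Differentiating $G^*aG=I$ and projecting gives $G^{-1}G'=-\Pi(G^*a'G)$. Hence
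$$\|G-I\|_{1,2}\le Ck^{3/2}(1-\tau)W_{i-1}.\tag{15}$$

The matrix $G^*\Psi_{i-1}G$ is similar to $a^{-1}\Psi_{i-1}$. Its eigenvalues are the images of those of $\Psi_{i-1}$ under
$$\nu(x):=\frac x{(1-\tau)x+\tau}.$$
This function is nondecreasing, and $\nu(x)/x$ is nonincreasing. By (14), $\nu(\alpha_{i-1})=\alpha_i$ and $\nu(\beta_{i-1})=\beta_i$. Therefore
$$2^{-(i-1)/N}\alpha_iI\preceq G^*\Psi_{i-1}G\preceq2^{(i-1)/N}\beta_iI .\tag{16}$$

**Convergence in $\|\cdot\|_{1,2}$.** Let $E_j$ be the $j$-th iterate of the stage minus $G$. The heavy-ball recursion is
$$E_{j+1}=E_j-\eta\,\Pi(aE_j)+\rho^2(E_j-E_{j-1}),\qquad E_{-1}=E_0=I-G,$$
with
$$\eta=\frac4{(\sqrt L+\sqrt\mu)^2}\le2,\qquad \rho=\frac{2\sqrt k-1}{2\sqrt k+1}.$$
The operator $E\mapsto\Pi(aE)$ is self-adjoint on $H^2$, with spectrum in $[\mu,L]$. At each spectral value, the $2\times2$ companion matrix of the recursion has norm at most $3$ and both eigenvalues of modulus $\rho$. By the Schur form, the $j$-step propagator has norm at most
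$$C(j+1)\rho^j\le C\sqrt k\,\rho^{j/2}.$$
Together with (15), this gives $\|E_j\|\le\Lambda^C\rho^{j/2}$.

The derivative $E_j'$ obeys the same recursion with the added term $-\eta\Pi(a'E_j)$. Fix a horizon $T$, and let $Z:=\max_{j\le T}\rho^{-j/4}\|E_j'\|$. By (1), the added term has norm at most $\Lambda^C\rho^{j/4}\sqrt Z$. Variation of constants gives $Z\le\Lambda^C(1+\sqrt Z)$. Thus $Z\le\Lambda^C$ for a larger $C$, independently of $T$, and
$$\|E_j\|_{1,2}\le\Lambda^Ce^{-cj/\sqrt k}.\tag{17}$$
After $C\sqrt k\,\ell$ or more steps we therefore have $\|F_i-G\|_{1,2}\le1/(20\kappa^2)$.

**Closing the induction.** By (1), $F_i=G(I+X)$ with $X\in\mathcal A^{m\times m}$ and $\|X\|_\infty\le1/(10N)$. So $F_i^{-1}$ is stable, and (16) implies the first part of (13). For the second part, write
$$\Psi_i-I=F_i^*(\Psi_{i-1}-I)F_i+(F_i^*F_i-I).$$
The product rule gives
$$W_i\le CkW_{i-1}+C\sqrt k\,\big(1+\|\Psi_{i-1}\|_\infty\big)\big(\|G-I\|_{1,2}+\|F_i-G\|_{1,2}\big).$$
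We have $(1-\tau)\|\Psi_{i-1}\|_\infty\le2k$ and $\|\Psi_{i-1}\|_\infty\le2\kappa$. So (15) yields $W_i\le Ck^3W_{i-1}$, where this $C$ does not depend on $C_1$. Since $k\ge2$, the second part of (13) follows.

**The last stage.** Here $\tau=0$ and $G=\Phi_{N-1}^{-1}$. Thus $\Phi\mathbf F-I=G^{-1}E_j$, and $\mathcal L\le k\|E_j\|^2$. The theorem follows from (17) and $\mathcal L_0\ge1/(8\kappa)$. ∎

### Proof of Corollary 1

In both cases $\|\Phi\mathbf F-I\|_\infty\le\frac12$. For Theorem 3, this difference is the function $X$ of the last stage. For Theorem 2, the bound follows from (12), (1) and (11). Hence $\Phi\mathbf F$ has a bounded causal inverse.

By (5), the gap to the optimal cost equals
$$\|\Phi\mathbf FM+(K_\star-K_0)(sI-A_0)^{-1}D\|^2,$$
and its minimum over $M\in H^2$ is zero. The Hessian of $J/2$ has spectrum in $[\frac14,\frac94]$. On this interval, $|1-\frac45x|\le\frac45$. ∎

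### Proof of Theorem 4

Say that a proper rational function has *order at most $d$* if its only possible pole is $-\lambda$, with multiplicity at most $d$. We have
$$\nabla_{F_i}\mathcal L=\Pi\Big[\Big(\Phi\prod_{l\ne i}F_l\Big)^{*}(\Phi\mathbf F-1)\Big].$$
If all layers have finite order, the first factor has no pole in the left half-plane, and $\Pi$ extracts the principal part at $-\lambda$. So the order of each partial gradient is at most that of $\Phi\mathbf F$.

**Growth of the order.** If all layers have order at most $d$, one evaluation produces gradients of order at most $1+Nd$. After $T$ evaluations, $\Phi\mathbf F$ therefore has order at most
$$1+N+\dots+N^T\le(N+1)^T.$$
For a sequential method, suppose $\Phi F_1\cdots F_{i-1}$ has order at most $d$. Each of the $T_i$ evaluations in stage $i$ raises the bound on the order of $F_i$ by $d$. Hence $\Phi F_1\cdots F_i$ has order at most $(T_i+1)d$. The final order is at most
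$$\prod_i(T_i+1)\le(1+T/N)^N.$$

**A small loss requires a large order.** Suppose $\Phi\mathbf F$ has order at most $d$. Then $h:=\Phi\mathbf F-1$ lies in the span of the orthonormal Laguerre functions
$$\sqrt{2\lambda}\,\frac{(s-\lambda)^l}{(s+\lambda)^{l+1}},\qquad 0\le l<d .$$
Since $\Phi$ vanishes at $s=-1$, the function $h$ equals $-1$ there. Put $\vartheta:=(\lambda+1)/(\lambda-1)$. By Cauchy–Schwarz,
$$1\le\|h\|^2\,\frac{2\lambda}{(\lambda-1)^2}\sum_{l<d}\vartheta^{2l}=\mathcal L\,(\vartheta^{2d}-1).$$
As $\log\vartheta\le2/(\lambda-1)$, the inequality $\mathcal L\le\delta$ forces $d\ge D_\delta$. Comparing this with the two upper bounds on the order proves both claims. ∎
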